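# Pooling along the lines of a hypercuboid: optimal one-round screening in the low-prevalence limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutesa et al. arranged samples on a hypercube and found infected people in a few rounds, using about $e\,p\ln(1/p)$ tests per person at prevalence $p$. We show that testing all the axis-parallel *lines* of a suitable hypercube, in one round, attains the entropy bound $p\log_2(1/p)$ for ideal tests. Throughout, infections are independent, $p\to0$, and errors numbering a vanishing fraction of the infections are allowed.

We then consider noisy assays in which each infected person has a persistent viral load. We assume finitely many load classes and readouts, pools of size $O(1/p)$, and a known response that depends on the pool size through its product with $p$. If some pool size makes every class visible, we determine the least leading-order cost over all one-round designs, and show that the lines of a hypercuboid attain it. Away from ties, we also determine which load classes a given hypercuboid finds. If the classes are also distinguishable from one another, a vanishing fraction of extra tests permits decoding in nearly linear time. The arrays hold $\exp(\Theta(\ln^2(1/p)))$ people, so the results are asymptotic.

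## I. Introduction

A screening programme needs few tests and quick answers, and it must cope with weak samples that are lost on dilution. Dorfman's two-round method [1] uses about $2\sqrt p$ tests per person. Mutesa et al. [2] reduced this to about $e\,p\ln(1/p)$ by placing each positive group on a hypercube and testing its slices. That is still $e\ln2\approx1.88$ times the entropy bound. They accepted this factor in return for speed, and credited the advantages of their method to high-dimensional geometry.

Two questions follow. Can this geometry reach the information limit? And what is the limit when viral loads vary, as they did in the dilution experiments of [2]? A weak sample is weak in every pool it enters, so varying loads cannot be treated as independent test errors.

We answer both questions for one round of testing as $p\to0$, in the model of Section III. The least cost is the value of a linear program with one constraint for each set of load classes. It is attained by filling a rectangular box with samples and testing every line parallel to an axis. The only design choices are the side lengths.

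Some errors must be allowed, since at fixed prevalence no one-round scheme identifies everybody in a large population more cheaply than individual testing [3]. We call a scheme for $N$ people **accurate** if its expected number of false positives and false negatives is $o(pN)$. All limits are as $p\to0$, entropies are in nats, and
$$\ell=\ln(1/p).$$
Appendix A discusses earlier work. Appendices B–F contain the proofs.

## II. When the test is ideal

Suppose that people are infected independently with probability $p$, and that a pool is positive exactly when it contains an infected person. Place $N=L^D$ people on $\{1,\dots,L\}^D$. A *line* consists of the $L$ sites obtained by varying one coordinate. Testing every line costs $D/L$ tests per person.

**Theorem 1.** *Let the test be ideal, fix $0<\varepsilon<1$, and put $L=\lfloor(\ln2)/p\rfloor$.*

*(a) If $D=\lceil(1+\varepsilon)\ell\rceil$, the line tests admit an accurate decoder. They number $(1+\varepsilon+o(1))\,p\log_2(1/p)$ per person.*

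*(b) If $D=\lfloor(1-\varepsilon)\ell\rfloor$, every list of $O(pN)$ people computed from the line tests contains $o(pN)$ infected people in expectation.*

Discarding the members of negative pools does not explain (a). About $2^{-D}\approx p^{(1+\varepsilon)\ln2}$ of the healthy people lie only on positive lines. For small $\varepsilon$ they far outnumber the infected.

The idea of the proof is to visit the sites in increasing order of $x_1+\dots+x_D$. Suppose for the moment that everyone before $x$ has been diagnosed. On the line through $x$ in direction $i$, a fraction $v\approx x_i/L$ is then known. With probability about $2^{-v}$, none of these people is infected. In that case the line is positive with certainty if $x$ is infected, and with probability about $1-2^{v-1}$ otherwise. An infected person therefore receives a mean log-likelihood ratio $J(v)$, where
$$J(v)=2^{-v}\ln\frac1{1-2^{v-1}},\qquad \int_0^1J(v)\,dv=1. \tag{1}$$

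In high dimension, the coordinates of almost every site are spread evenly over $\{1,\dots,L\}$. Almost every infected person thus collects one nat per line, compared with $J(0)=\ln2$ if earlier diagnoses are ignored. Slightly more than $\ell$ lines overcome the prior odds of about $p$. The chain rule for entropy will remove the assumption that the earlier people are known.

## III. When viral loads differ

Each person $x$ independently has a status $X_x\in\{0,1,\dots,A\}$. Status $0$ means healthy. The *load class* $a\ge1$ has probability $p\alpha_a$, where $\alpha_a>0$ and $\sum_a\alpha_a=1$. For a set $S$ of classes, write $\alpha(S)=\sum_{a\in S}\alpha_a$, and let $\bar S$ be its complement in $\{1,\dots,A\}$.

A pool of $m$ people has *scaled size* $\lambda=pm$, which must lie in $(0,\lambda_{\max}]$. If it holds $n_a$ people of each class $a$, its readout has law $W_\lambda(\cdot\mid n)$ on a finite alphabet $\mathcal Y$. Readouts are independent given the statuses. We assume that $W_\lambda(y\mid n)$ is left-continuous in $\lambda$. The quantities $\alpha$, $W$ and $\lambda_{\max}$ stay fixed as $p\to0$. They and $p$ are known.

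This model allows false positives, false negatives, rounded Ct values, and dilution that affects each class differently. It assumes that the tolerable pool size grows like $1/p$. It does not describe a cap on pool size that stays fixed as $p\to0$.

Let $M$ have independent Poisson entries with means $\lambda\alpha_a$, and let $Y\sim W_\lambda(\cdot\mid M)$. Define
$$f_\lambda(S)=H(Y\mid M_{\bar S})-H(Y\mid M). \tag{2}$$
This is the information that one pool gives about the classes in $S$ when the others are known.

Let $P^0_\lambda$ be the law of $Y$. Let $P^a_\lambda$ be its law when $M$ is replaced by $M+e_a$, where $e_a$ is the $a$th unit vector. Class $a$ is **visible at $\lambda$** if $P^a_\lambda\ne P^0_\lambda$.

A *mixture* is a finite list of scaled sizes $\lambda_j$ with weights $t_j>0$. Put
$$F(S)=\sum_jt_jf_{\lambda_j}(S),\qquad 
t^*=\inf\Big\{\sum_jt_j:\ F(S)\ge\alpha(S)\text{ for all }S\Big\}. \tag{3}$$
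The *hypercuboid* of a mixture has, for each $j$, a number $D_j=t_j\lambda_j\ell+o(\ell)$ of directions with side $\lfloor\lambda_j/p\rfloor$. Every site is occupied and every line is tested. This costs $(\sum_jt_j+o(1))\,p\ell$ tests per person.

**Theorem 2 (the cost of one round).** *In this model, suppose that there is a scaled size at which every class is visible. Then $t^*<\infty$, and the following hold.*

*(a) Every accurate one-round scheme, whatever its population size and arrangement of pools, uses at least $(t^*-o(1))\,p\ell$ tests per person.*

*(b) For every $\varepsilon>0$, some hypercuboid with at most $(t^*+\varepsilon)\,p\ell$ tests per person admits an accurate decoder.*

The next theorem describes what happens when some constraints in (3) fail.

**Theorem 3 (who is found).** *Fix a mixture for which $\alpha(S)-F(S)$ has a unique maximiser $S^*$, possibly empty. Suppose that at one of its sizes every class outside $S^*$ is visible. Then its hypercuboid, with $N$ sites, has the following properties.*

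*(a) Some decoder has, in expectation, $o(pN)$ false positives and $o(pN)$ missed people from the classes outside $S^*$.*

*(b) For some $\delta>0$, every list of at most $p^{1-\delta}N$ people computed from the readouts contains, in expectation, $o(pN)$ people from the classes in $S^*$.*

Thus, with negligibly many false positives, the best limiting sensitivity of the hypercuboid is exactly $1-\alpha(S^*)$.

Theorem 2(a) is proved in Appendix B and Theorem 3 in Appendices C–E. The other statements follow from them.

*Proof of Theorem 1.* Take $A=1$, $\lambda=\ln2$ and $t=(1\pm\varepsilon)/\ln2$. The class is visible and $F(\{1\})=1\pm\varepsilon$. Apply Theorem 3. ∎

*Proof of Theorem 2(b).* Let every class be visible at $\lambda_0$. If $f_{\lambda_0}(S)=0$, then $W_{\lambda_0}(\cdot\mid n)$ does not depend on $n_S$, so no class in $S$ is visible. Hence $f_{\lambda_0}(S)>0$ for all nonempty $S$, and $t^*<\infty$. Take a feasible mixture of total weight at most $t^*+\varepsilon/3$, and add weight $\varepsilon/3$ at $\lambda_0$. Every nonempty constraint is now strict, so Theorem 3(a) applies with $S^*=\emptyset$. ∎

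## IV. A worked example

Suppose that 90% of infected samples are strong and make any pool positive. The other 10% are weak, and do so only when $\lambda\le0.1$. There are no false positives, and $\lambda_{\max}=1$. Write $h$ for the binary entropy.

For $\lambda\le0.1$, the values of $f_\lambda$ on the weak class, the strong class and both classes are
$$e^{-0.9\lambda}h(e^{-0.1\lambda}),\qquad e^{-0.1\lambda}h(e^{-0.9\lambda}),\qquad h(e^{-\lambda}).$$
All three are largest at $\lambda=0.1$. Larger pools say nothing about weak samples. They give at most $\ln2$ about strong ones, with equality at $\lambda=(\ln2)/0.9$. Give weights $t_1$ and $t_2$ to these small and large sizes. With rounded coefficients, (3) becomes
$$0.05097\,t_1\ge0.1,\qquad 0.2904\,t_1+0.6931\,t_2\ge0.9,\qquad 0.3143\,t_1+0.6931\,t_2\ge1.$$

The optimum is $t_1\approx1.96$ and $t_2\approx0.55$, so $t^*\approx2.51$. An accurate design with a single pool size needs $1/0.3143\approx3.18$. Unequal sides therefore give a strict saving.

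The allocation matters. By Theorem 3, the weights $(t_1,t_2)=(1.5,1)$ give limiting sensitivity exactly 90%, at almost the same cost as the optimum. The weights $(1.9,0.5)$ give limiting sensitivity zero.

## V. A single sweep decodes the array

The decoder of Theorem 3 uses posterior probabilities, which may be expensive to compute. A faster method follows the order of Section II and substitutes its own earlier decisions for the truth. The few sites with unevenly spread coordinates receive extra tests.

**Theorem 4.** *In the setting of Theorem 3, suppose that $P^0_\lambda,\dots,P^A_\lambda$ are pairwise distinct at one size of the mixture. Then, for some $c>0$, there is a deterministic one-round design on $N=e^{O(\ell^2)}$ people with the following properties.*

*(a) It consists of parallel copies of the hypercuboid and some axis-parallel lines joining them. These extra lines increase the number of tests by a fraction $O(p^c)$.*

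*(b) A randomised decoder lists the members of each class outside $S^*$ in $N\ell^{O(1)}$ steps, with $O(p^{1+c}N)$ errors in expectation.*

A step is an arithmetic operation or an evaluation of one of the fixed functions $Q,J$ of Appendix C. The proof is in Appendix F. In particular, for ideal tests, one can come within any fixed factor $1+\varepsilon$ of the entropy bound in one round and nearly linear time.

## VI. Conclusions

In the model of Section III, no accurate one-round design improves on the lines of a box at leading order. Viral loads and dilution affect only the choice of side lengths.

The arrays are very large. At $p=1\%$, the values $L=69$ and $D=5$ already give about $1.6\times10^9$ sites, whereas the method of [2] works on small groups. Our results identify a limit and are not a laboratory protocol. We also leave open the least cost, over all designs, of a prescribed sensitivity below 100%. Theorem 3 gives the sensitivity of hypercuboids only.

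## Appendix A: Comparison with earlier work

Multidimensional arrays were studied by Berger, Mandell and Subrahmanya [4] as the first of two rounds. Joly and Mallein [5] used planar grids with quantitative loads. Error-free two-round testing costs a factor $1/\ln2$ above the entropy bound at low prevalence [6]. For the explicit Kautz–Singleton design, Tran and Scarlett [7] obtain exact recovery of $k$ infections with about $k\ln N/(\ln2)^2$ tests. These last two results use stricter recovery criteria than ours.

With a vanishing fraction of errors, *random* designs were known to attain the entropy bound [8]. Random spatially coupled designs do so with efficient decoding [9], also under binary noise when all infected people are alike [10]. The new point of Theorem 1 is that the unmodified array suffices.

Conditions indexed by subsets, as in (3), come from multiple-access information theory. They appear for independently sampled designs in [8, 11, 12]. Theorem 2 gives a matching bound over all designs for a general finite assay with persistent loads, and attains it with a box. We know of no earlier version of this statement or of Theorem 3.

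Several proof ideas have precedents. Successive decoding of product structures is used in [13, 14]. The class delays below adapt Rimoldi's generalised time sharing [15]. The telescoping step in Appendix E is in the spirit of the area theorem [16]. Extra tests on a seed, and scores that tolerate earlier errors, are used in [9, 10].

## Appendix B: The information bound for an arbitrary design

Put $Z_{x,a}=\mathbf 1\{X_x=a\}$. Let $Z_S$ collect these variables over all people and all $a\in S$, and let $\mathbf Y$ collect the readouts.

We use the following continuity fact. For $Y$ in a fixed finite alphabet, $H(Y\mid V)$ is uniformly continuous in the total variation (TV) distance between joint laws, whatever the alphabet of $V$. Indeed, two laws at distance $\theta$ share a mixture component of weight $1-\theta$. Conditioning on the component shows that the entropies differ by at most $\theta\ln|\mathcal Y|+h(\theta)$.

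**Lemma 1.** *Consider a one-round design with $O(Np\ell)$ pools $g$, of scaled sizes $\lambda_g$. For every $S$,*
$$H(X\mid\mathbf Y,Z_{\bar S})\ge\alpha(S)Np\ell-\sum_gf_{\lambda_g}(S)-o(Np\ell).$$

*Proof.* We have $H(X\mid Z_{\bar S})=N(\alpha(S)p\ell+O(p))$. Let $M_g$ be the count vector of pool $g$. Conditional independence of the readouts gives
$$I(X;\mathbf Y\mid Z_{\bar S})\le\sum_g\big[H(Y_g\mid M_{g,\bar S})-H(Y_g\mid M_g)\big].$$
Replace each member's Bernoulli($p$) contribution by a Poisson($p$) number of independent contributions. This changes the law of $M_g$ by at most $\lambda_{\max}p$ in TV. Each bracket is therefore $f_{\lambda_g}(S)+o(1)$, uniformly in $g$. ∎

*Proof of Theorem 2(a).* For a randomised scheme, fix the random choices that minimise the expected error. We may assume that the number of tests $T$ is $O(Np\ell)$.

Suppose that the expected number of errors is $\theta pN$, with $\theta\to0$. The statuses are determined by the diagnoses, the error pattern and the classes of the infected. Hence
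$$H(X\mid\mathbf Y)\le Nh(\theta p)+Np\ln A=o(Np\ell).$$
Lemma 1 now gives $\sum_gf_{\lambda_g}(S)\ge(\alpha(S)-o(1))Np\ell$ for every $S$. Giving each pool a weight $(1+o(1))/(Np\ell)$ produces a feasible mixture in (3). Thus $t^*\le(1+o(1))T/(Np\ell)$. ∎

## Appendix C: Choosing the delays

Each class will have its own sweep through the box. We choose starting times for the sweeps so that the classes share the available information correctly.

Fix a mixture and $\eta>0$. *Blur* each readout by replacing it, with probability $\eta$, by a uniform symbol. A tilde denotes a blurred quantity. The decoder can perform the blurring itself. By continuity, $\tilde F\to F$ as $\eta\to0$.

For $v\in[0,1]^A$, split $M=K+U$ into a known and an unknown part. Their entries are independent Poisson variables with means $\lambda\alpha_bv_b$ and $\lambda\alpha_b(1-v_b)$. Define
$$Q_{\lambda,v}(y\mid k)=\mathbb E\,\tilde W_\lambda(y\mid k+U),\qquad G_\lambda(v)=H(\tilde Y\mid K),$$
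$$J_{\lambda,a}(v)=\mathbb E\,\mathrm{KL}\big(Q_{\lambda,v}(\cdot\mid K+e_a)\,\big\|\,Q_{\lambda,v}(\cdot\mid K)\big).$$
Since $Q\ge\eta/|\mathcal Y|$, the function $J$ is bounded and continuous in $v$, and we may differentiate under the expectations. We need two properties.

First,
$$\partial_aG_\lambda(v)=-\lambda\alpha_aJ_{\lambda,a}(v). \tag{C1}$$
To see this, write $Q=Q_{\lambda,v}(\cdot\mid K)$ and $Q^+=Q_{\lambda,v}(\cdot\mid K+e_a)$, so that $G_\lambda=\mathbb EH(Q)$. For a Poisson variable $\xi$, the derivative of $\mathbb E\psi(\xi)$ in its mean is $\mathbb E[\psi(\xi+1)-\psi(\xi)]$. Differentiating the law of $K$ therefore contributes
$$\lambda\alpha_a\,\mathbb E[H(Q^+)-H(Q)].$$
Also $\partial_aQ=-\lambda\alpha_a(Q^+-Q)$, which contributes
$$\lambda\alpha_a\,\mathbb E\sum_y(Q^+(y)-Q(y))\ln Q(y).$$
The sum of these is (C1).

Second, $J_{\lambda,a}$ is nondecreasing in every coordinate of $v$. It is the divergence between the laws of $(K,\tilde Y)$ with and without an additional class-$a$ sample. Lowering $v$ amounts to thinning $K$, which cannot increase a divergence.

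Put $G=\sum_jt_jG_{\lambda_j}$, so that $\tilde F(S)=G(\mathbf 1_{\bar S})-G(\mathbf 1)$. Given delays $s\in[0,A]^A$, define
$$v_b(\tau)=\min\{1,\max\{0,\tau-s_b\}\},$$
$$\rho_a=\sum_jt_j\lambda_j\int_0^1J_{\lambda_j,a}(v(s_a+u))\,du,\qquad 
R_a=\alpha_a\rho_a=-\int_{s_a}^{s_a+1}\partial_aG(v(\tau))\,d\tau. \tag{C2}$$

**Lemma 2.** *For every $r\in\mathbb R^A$, there are delays $s$ and a maximiser $S$ of $r(S)-\tilde F(S)$ such that:*

1. *$R_a\ge r_a$ for $a\notin S$, and $R_a\le r_a$ for $a\in S$;*
2. *$s_a\ge s_b+1$ whenever $a\in S$ and $b\notin S$;*
3. *$R(S)=\tilde F(S)$.*

*Proof.* Choose $s\in[0,A]^A$ to minimise the continuous function
$$\int_0^{A+1}G(v(\tau))\,d\tau-\sum_ar_as_a .$$
Its derivative in $s_a$ is $R_a-r_a$. Thus $s_a<A$ implies $R_a\ge r_a$, and $s_a>0$ implies $R_a\le r_a$.

If no delay equals $A$, take $S=\emptyset$. Otherwise the $A+1$ numbers $0,s_1,\dots,s_A$ span an interval of length $A$. Two consecutive ones then differ by at least 1, and we let $S$ be the classes above that gap. Properties 1 and 2 follow.

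For any set $S'$ of classes, replace $v_b(\tau)$ by 1 for all $b\notin S'$. This can only increase the integrands in (C2). After the replacement, their sum over $a\in S'$ is minus the derivative of $G$ along a path from $\mathbf 1_{\bar S'}$ to $\mathbf 1$. Hence $R(S')\le\tilde F(S')$. For $S'=S$, property 2 shows that the replacement changes none of these integrands, which proves property 3. Finally,
$$r(S')-\tilde F(S')\le\sum_{a\in S'}(r_a-R_a)\le\sum_{a\in S}(r_a-R_a)=r(S)-\tilde F(S).\qquad∎$$

Now take the mixture of Theorem 3, and let $C$ be the complement of $S^*$. Set $r_a=(1+4\delta)\alpha_a$ on $C$ and $r_a=(1-4\delta)\alpha_a$ on $S^*$. Fix $\delta\in(0,1/4)$ so small that $S^*$ uniquely maximises $r-F'$ for every set function $F'$ within $\delta$ of $F$. For all sufficiently small $\eta$, Lemma 2 gives delays with
$$\rho_a\ge1+4\delta\ \ (a\in C),\qquad \rho_a\le1-4\delta\ \ (a\in S^*),\qquad\sum_{a\in S^*}\alpha_a\rho_a=\tilde F(S^*). \tag{C3}$$
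The same holds after a sufficiently small change in the weights $t_j$.

## Appendix D: Evidence along the lines

Let $L_i$ be the side in direction $i$, and let $D=O(\ell)$ be the number of directions. Order the pairs $(x,a)$ by the time
$$s_a+\sum_{i=1}^Dx_i/L_i,$$
breaking ties in a fixed way.

Fix $(x,a)$. Let $K_{i,b}$ count the people $y\ne x$ on the $i$th line through $x$ for whom $X_y=b$ and $(y,b)$ precedes $(x,a)$. Let $\tilde Y_i$ be the blurred readout of that line. The *score* is
$$\sigma_a(x)=\sum_{i=1}^D\ln\frac{Q_i(\tilde Y_i\mid K_i+e_a)}{Q_i(\tilde Y_i\mid K_i)}, \tag{D1}$$
where $Q_i=Q_{\lambda,v}$, with $\lambda$ the mixture size of direction $i$ and $v=v(s_a+x_i/L_i)$. Each term has absolute value at most $B=\ln(|\mathcal Y|/\eta)$.

The coordinate sum in the time varies by less than 1 along a line. By property 2 of Lemma 2, the score of a class in $C$ therefore uses no counts from $S^*$.

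**Lemma 3.** *For every fixed $\theta$, uniformly in $x$ and $a$,*
$$\Pr(\sigma_a(x)\ge\theta\ell\mid X_x=0)\le p^{\theta-o(1)}. \tag{D2}$$
*For every $\zeta>0$, there are $c>0$ and a deterministic set of "typical" sites, omitting a fraction at most $p^c$, such that for all typical $x$ and all $a$,*
$$\Pr(\sigma_a(x)<(\rho_a-\zeta)\ell\mid X_x=a)\le p^c. \tag{D3}$$

*Proof.* The lines through $x$ meet only at $x$. The terms $g_i$ of (D1) are therefore independent given $X_x$.

On line $i$, the number of $y\ne x$ for which $(y,b)$ precedes $(x,a)$ is $L_iv_b+O(1)$. The Poisson replacement of Lemma 1 shows that the known and unknown counts, excluding $x$, are within $O(p)$ in TV of $(K,U)$. Left-continuity gives $W_{pL_i}\to W_\lambda$ pointwise, and the counts are uniformly tight. Since $g_i$ is bounded, we obtain, uniformly,
$$\mathbb E[e^{g_i}\mid X_x=0]=1+o(1),\qquad\mathbb E[g_i\mid X_x=a]=J_{\lambda,a}(v(s_a+x_i/L_i))+o(1).$$
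Markov's inequality for $e^{\sigma_a(x)}$ proves (D2).

Let $\mu_a(x)$ be the sum over $i$ of these values of $J$. For a uniformly chosen site, its terms are independent and bounded. By Riemann summation, its mean is $(\rho_a+o(1))\ell$. Call $x$ typical if $\mu_a(x)\ge(\rho_a-\zeta/2)\ell$ for every $a$. Hoeffding's inequality over the coordinates bounds the atypical fraction by $p^c$. Applied to the terms $g_i$, it gives (D3), after decreasing $c$. ∎

We convert these probabilities into entropies as follows. Suppose that a binary variable $Z$ has a label with boundedly many values $k$, where
$$\Pr(\text{label}=k)=O(p^{1-\gamma_k}),\qquad\Pr(Z=1,\ \text{label}=k)=\beta_kp,\qquad\beta_k\le1.$$
The inequality $h(z)\le z\ln(e/z)$ gives
$$H(Z\mid\text{label})\le p\ell\sum_k\beta_k\gamma_k+O(p). \tag{D4}$$
We apply this to $Z_{x,a}$ at a uniformly chosen site. Forgetting the site can only increase the conditional entropy.

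## Appendix E: Who is found and who is lost

### Proof of Theorem 3(a)

We may assume that $C\ne\emptyset$. Let every class in $C$ be visible at $\lambda_1$, and abbreviate $P^a=P^a_{\lambda_1}$. Reserve $2m$ directions of this size, where $m=\lceil\kappa\ell\rceil$. Take $\kappa>0$ small enough for (C3) to hold for the remaining directions, which we call the *core*.

**Step 1: little entropy remains in a core box.** Label $(x,a)$, for $a\in C$, according to whether $\sigma_a(x)\ge(1+\delta)\ell$. The label is determined by the blurred readouts and the earlier variables of $Z_C$.

At a uniform site, (D2) shows that a high score has probability $O(p)$. By (C3) and Lemma 3 with $\zeta=\delta$, the probability that $X_x=a$ and the score is low is $O(p^{1+c})$. Expand the conditional entropy of $Z_C$ by the chain rule in sweep order, and apply (D4). Given the readouts of a core box, the entropy of $Z_C$ is $O(p)$ per site.

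**Step 2: a shortlist.** For $0\le q\le m$, consider a box spanned by the core and the first $q$ reserved directions. Let it have $N_q$ sites and readouts $\mathbf Y^q$, and put $H_q=H(Z_C\mid\mathbf Y^q)/N_q$. Step 1 gives $H_0=O(p)$.

The next box consists of parallel copies of this one, joined by new lines with readouts $\mathbf Y'$. Subadditivity and symmetry over the copies give
$$H_{q+1}\le H_q-I(Z_C;\mathbf Y'\mid\mathbf Y^q)/N_q,$$
where $Z_C$ and $\mathbf Y^q$ refer to one copy. Since $H_m\ge0$, some $q<m$ satisfies
$$I(Z_C;\mathbf Y'\mid\mathbf Y^q)=O(pN_q/\ell). \tag{E1}$$

Index the new lines by the sites $x$ of this copy, in any order. They are disjoint, and their other members lie outside the copy. Given the copy's statuses and $\mathbf Y^q$, the readouts $Y'_x$ are therefore independent, with laws $P^{X_x}+o(1)$. Put
$$\pi_x=\Pr(X_x\ne0\mid\mathbf Y^q,Y'_{<x}),\qquad d=\tfrac14\min_{a\in C}\mathrm{TV}(P^a,P^0)>0.$$

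By the chain rule, the information in (E1) equals
$$\sum_x\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(Y'_x\mid Z_C,\mathbf Y^q,Y'_{<x})\,\Big\|\,\mathrm{law}(Y'_x\mid\mathbf Y^q,Y'_{<x})\Big).$$
When $X_x=a\in C$, the first law is $P^a+o(1)$. The second is always within $\pi_x+o(1)$ of $P^0$. If also $\pi_x\le d$, Pinsker's inequality bounds the divergence below by $8d^2$. Hence
$$\sum_x\Pr(X_x\in C,\ \pi_x\le d)=o(pN_q).$$

In every such copy within the full box, shortlist the sites with $\pi_x>d$. In expectation this misses $o(pN)$ people from $C$. Since $\mathbb E\pi_x=p$, the list has expected length at most $pN/d$.

**Step 3: removing healthy people.** Consider the lines through $x$ in the last $m$ reserved directions. They meet the box used in Step 2 only at $x$. Given $X_x$, their readouts are independent of one another and of the shortlisting of $x$.

Declare $x$ infected if it is shortlisted and the empirical law of these readouts is more than $2d$ from $P^0$ in TV. A healthy shortlisted person passes with probability $o(1)$. A shortlisted person from $C$ passes with probability $1-o(1)$. ∎

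### Proof of Theorem 3(b)

Use the whole box, with delays satisfying (C3). Consider a list of at most $p^{1-\delta}N$ people. Let $\beta_apN$ be the expected number of its members in class $a$. For $a\in S^*$, give $(x,a)$ one of three labels.

- **Listed.** This label has probability at most $p^{1-\delta}$.
- **Unlisted, with $\sigma_a(x)\ge(\rho_a-\zeta)\ell$.** By (D2), this has probability $O(p^{\rho_a-2\zeta})$.
- **Neither.** By Lemma 3, this occurs together with $X_x=a$ with probability $o(p)$.

The labels are determined by the original and blurred readouts, $Z_C$, and the earlier variables of $Z_{S^*}$. Given the original readouts, the blurred ones carry no further information about $X$. The chain rule, (D4) and (C3) give
$$\begin{aligned}
\frac{H(X\mid\mathbf Y,Z_C)}{Np\ell}
&\le\sum_{a\in S^*}\big[\beta_a\delta+(\alpha_a-\beta_a)(1-\rho_a+2\zeta)\big]+o(1)\\
&\le\alpha(S^*)-\tilde F(S^*)+2\zeta-3\delta\sum_{a\in S^*}\beta_a+o(1).
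\end{aligned}$$
By Lemma 1 and left-continuity, the left side is at least $\alpha(S^*)-F(S^*)-o(1)$. Therefore
$$3\delta\,\limsup_{p\to0}\sum_{a\in S^*}\beta_a\le F(S^*)-\tilde F(S^*)+2\zeta .$$
Neither $\delta$ nor the list depends on $\eta$ or $\zeta$. Letting these tend to zero proves the claim. ∎

## Appendix F: Failure rate of the sweep

We prove Theorem 4. The positive constant $c$ may decrease from line to line. Take delays satisfying (C3), and use Lemma 3 with $\zeta=\delta/2$. Let $P^0,\dots,P^A$ be pairwise distinct at $\lambda_1$.

**The design.** Add $\lceil\kappa'\ell\rceil$ directions of scaled size $\lambda_1$, where $\kappa'$ is a large constant. Test every line in the original directions. Test a line in an added direction only if its original coordinates form an atypical site. This adds a fraction $O(p^c)$ to the cost, and $N=e^{O(\ell^2)}$.

**The decoder.** For each person $x$, form an empirical law of readouts. Use the original lines of size $\lambda_1$ through $x$ if $x$ is typical, and the added lines otherwise. The *apparent status* of $x$ is the index of the nearest $P^a$. By Hoeffding's inequality, given $X_x$, it is wrong with probability at most $p^c$ at a typical site. For large $\kappa'$, the bound at an atypical site is $p^2$.

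In each copy, process the pairs $(x,a)$ with $a\in C$ in sweep order. At an atypical site, declare class $a$ if the apparent status is $a$. At a typical site, require in addition that $\hat\sigma_a(x)\ge(1+2\delta)\ell$. Here $\hat\sigma$ is (D1) computed from the earlier decisions. Sorting the pairs and keeping counters on each line takes $N\ell^{O(1)}$ steps.

**Initial errors.** Say that $x$ is of *level 0* if one of the following holds.

- It is infected or atypical, and its apparent status is wrong.
- It is typical, $X_x=a\in C$, and $\sigma_a(x)<(1+3\delta)\ell$.
- It is healthy, and $\sigma_a(x)\ge(1+\delta)\ell$ for some $a\in C$.

These conditions involve the true scores, so they do not depend on earlier decisions.

For a set $I$ of at most two original directions, let $E_0(x,I)$ be the event that $x$ can be made level 0 by altering the counts and readouts of its lines in $I$. Such an alteration changes a score by $O(1)$ and an empirical law by $O(1/\ell)$. Lemma 3 and Hoeffding's inequality therefore give
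$$\Pr(E_0(x,I))\le p^{1+c}. \tag{F1}$$
This event depends only on $X_x$ and on the lines through $x$ in directions outside $I$.

**Propagation.** Put $w=\delta\ell/(4B)$. For $k=0,1$, say that $x$ is of *level $k+1$* if at least $w$ of its original lines contain another person of level $k$.

If nobody is of level 2, every wrong decision concerns a person of level 0 or 1. To see this, take the first wrong decision about anyone else. Fewer than $2w$ of that person's lines carry an earlier error. The computed score is then within $2w\cdot2B=\delta\ell$ of the true score. As the person is not of level 0, the decision is correct, a contradiction.

It remains to bound the two higher levels. We use Finner's inequality [17] in this form: if events are functions of independent variables, and each variable is used by at most three of them, then the probability of their intersection is at most the product of the cube roots of their probabilities. Here the variables are the statuses and one noise variable for each line.

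For $|I|\le1$, let $E_1(z,I)$ be the event that, for at least $w-1$ original directions $j\notin I$, the $j$th line through $z$ contains some $y\ne z$ satisfying $E_0(y,I\cup\{j\})$. Being of level 1 implies $E_1(z,I)$.

The event for direction $j$ uses only sites that differ from $z$ in coordinate $j$ and at most one other, and lines consisting of such sites. Each variable is thus used at most twice. Let $L=O(1/p)$ be the largest side. Finner's inequality and a union bound over sets of directions give
$$\Pr(E_1(z,I))\le2^D\,(Lp^{1+c})^{(w-1)/3}\le e^{-c_1\ell^2}$$
for some $c_1>0$.

If $x$ is of level 2, then for at least $w$ directions $i$, the $i$th line through $x$ contains some $z\ne x$ satisfying $E_1(z,\{i\})$. The event for $i$ uses only sites that differ from $x$ in coordinate $i$ and at most two others, and lines consisting of such sites. Each variable is used at most three times. Hence, for some $c_2>0$,
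$$\Pr(x\text{ is of level 2})\le2^D\,(Le^{-c_1\ell^2})^{w/3}\le e^{-c_2\ell^3}.$$

Since $N=e^{O(\ell^2)}$, the expected number of people with a wrong decision is at most
$$N\big(p^{1+c}+e^{-c_1\ell^2}+Ne^{-c_2\ell^3}\big)=O(p^{1+c}N).\qquad∎$$
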